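# The source coding game with a cheating switcher who seldom switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Palaiyanur, Chang and Sahai ('The source coding game with a cheating switcher', 2007) found the rate-distortion function of an adversary who takes each letter from one of several IID sources after seeing their realizations. In their game, seeing the future is worth no more than seeing the present. This paper asks what cheating is worth when the switch may move only $\rho n$ times in $n$ steps, and answers the question for small $\rho$. The sources are independent with full support, the distortion level exceeds their minimum distortions, and the compound rate is positive.

With full lookahead, the rate exceeds the compound rate by $\kappa\sqrt\rho+O(\rho\ln\frac1\rho)$. For two copies of a source with dispersion $V$, $\kappa=\sqrt{2V}$. When $\kappa>0$, a lookahead $L\gg1/\rho$ secures asymptotically all of this excess. A lookahead $L\ll1/\rho$ secures a vanishing fraction, which we determine for $L\gg\ln\frac1\rho$. When one source is strictly hardest and has positive dispersion, the full-lookahead excess has order $\rho\ln\frac1\rho$. We find its coefficient under a condition that holds for Hamming distortion at all small distortion levels.

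## I. Introduction

An IID source with distribution $p$ can be described to within distortion $D$ at Shannon's rate $R_p(D)$, and at no smaller rate [1]. Suppose instead that a switch connects the coder to one of $m$ IID sources, with distributions $p_1,\dots,p_m$. If the switch never moves, Sakrison's theorem on compound sources [2] gives the rate

$$R_0=\max_l R_{p_l}(D).\tag{1}$$

Berger [3] handed the switch to an adversary who may move it at every step and who sees only the past. Palaiyanur, Chang and Sahai [4], [5] let this 'switcher' cheat by looking at the realizations first. The rates in these two games are

$$\max_{p\in\overline G}R_p(D)\qquad\text{and}\qquad\max_{p\in\mathcal C}R_p(D).\tag{2}$$

Here $\overline G$ is the convex hull of the $p_l$, and $\mathcal C$ consists of the $p$ with $p(\mathcal V)\ge\prod_lp_l(\mathcal V)$ for every set of letters $\mathcal V$. The second rate is the same whether the switcher sees only the current letters or the whole block.

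The strategies behind (2) move the switch freely. What can the switcher do with only $\rho n$ moves? Maximizing $R_p(D)$ over attainable types no longer gives the answer. Every type in $\overline G$ can be approached with $m-1$ moves, yet we will see that the rate falls to $R_0$ as $\rho\to0$.

Our results describe how it falls, and they show that foresight now matters. For instance, take two copies of a source with dispersion $V>0$, and let the switcher see $L$ letters ahead. Under the assumptions of Section II, the excess over $R_0$ is asymptotic to

$$2\rho\sqrt{VL\ln\tfrac1{\rho L}}\quad\text{if }\ \ln\tfrac1\rho\ll L\ll\tfrac1\rho,\qquad\qquad\sqrt{2V\rho}\quad\text{if }\ L\gg\tfrac1\rho.$$

We know of no earlier treatment of the game with a switching budget, but several ingredients have precedents. When rare switches follow a Markov chain independent of the letters, Peres and Quas [6] found their contribution to the entropy rate, which has order $\rho\ln\frac1\rho$. Describing change points through a prior is standard in universal coding [7], [8]. Choosing between two random walks at a fixed price per switch is the ground state problem of the random field Ising chain (see Collin [9]). Dunlap [10] evaluated its Brownian version, and we use his constant. The logarithmic gain per switch in Theorem 3 is related to the theory of high-scoring segments [11]. In our game, a high score does not suffice, because the coder can detect the switcher's selections and adapt to them.

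Notation is fixed in Section II and the rules of the game in Section III. Section IV states the results and Section V applies them to binary sources. Section VI contains the proofs, and Section VII lists what remains open.

## II. Definitions

The source alphabet $\mathcal X$ and the reproduction alphabet $\mathcal Y$ are finite. The distortion measure is $d:\mathcal X\times\mathcal Y\to[0,d^*]$, and $d_n$ is its average over $n$ letters. Logarithms are natural, $\mathrm{KL}$ is relative entropy, $h_b$ is binary entropy, and $\langle q,f\rangle=\sum_xq(x)f(x)$. Let $D_{\min}(p)=\sum_xp(x)\min_yd(x,y)$.

**Standing assumptions.** The $m\ge2$ sources are IID and mutually independent, and each $p_l$ has full support. Repeated distributions are allowed. The level $D$ is fixed, with $D>\max_lD_{\min}(p_l)$ and $R_0>0$.

For a distribution $\nu$ on $\mathcal Y$ and $\lambda\ge0$, put

$$\varphi_\nu(x,\lambda)=-\ln\sum_y\nu(y)e^{-\lambda d(x,y)}.$$

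As a function of $\lambda$, this is concave, vanishes at $0$, and has derivative in $[0,d^*]$. The Gibbs variational principle gives

$$\langle q,\varphi_\nu(\cdot,\lambda)\rangle=\min_W\sum_xq(x)\Big[\mathrm{KL}(W(\cdot|x)\|\nu)+\lambda\sum_yW(y|x)d(x,y)\Big].\tag{3}$$

Call source $l$ *hardest* if $R_{p_l}(D)=R_0$. For such a source, let $\lambda_l=-R_{p_l}'(D)>0$, let $\nu_l$ be an optimal reproduction distribution, and set $f_l=\varphi_{\nu_l}(\cdot,\lambda_l)$. We use the following standard facts [12], [13]. The channel $\nu_l(y)e^{f_l(x)-\lambda_ld(x,y)}$ is an optimal test channel with distortion exactly $D$, and

$$\langle p_l,f_l\rangle=R_0+\lambda_lD,\qquad\sum_xp_l(x)e^{f_l(x)-\lambda_ld(x,y)}\le1\quad\text{for all }y.\tag{4}$$

The *dispersion* $V_l$ is the variance of $f_l$ under $p_l$ [13], [14].

A *class* is a maximal set of hardest sources with a common value of $\lambda_l$. For a class $A$, take independent Brownian motions $B_l$, $l\in A$, with variances $V_l$ per unit time. For $c>0$ define

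$$Y^B_T(c)=\sup\Big\{\sum_{i=0}^N\big[B_{l_i}(u_{i+1})-B_{l_i}(u_i)\big]-cN\Big\},$$

where the supremum is over $N\ge0$, times $0=u_0<\dots<u_{N+1}=T$, and indices $l_i\in A$. Put

$$\theta_A=\lim_{T\to\infty}\frac{\mathbb EY_T^B(1)}T,\qquad\kappa=2\max_A\sqrt{\theta_A}.$$

Lemma 4 shows that the limit exists and is finite. It vanishes for a one-element class and equals $(V_l+V_{l'})/4$ for $A=\{l,l'\}$. It can only grow when indices are added. Thus $\kappa>0$ exactly when some class has at least two members, one of which has positive dispersion.

## III. The Source Coding Game with a Switching Budget

Let $x_{l,k}$ be the letter of source $l$ at time $k$. The switcher picks a path $s=(s_1,\dots,s_n)$ and outputs $x_k=x_{s_k,k}$. Let $N(s)$ count the times $k\ge2$ with $s_k\ne s_{k-1}$. The path is *admissible* if $N(s)\le\rho n$.

A $(\rho,L)$-*strategy* always produces an admissible path. It chooses $s_k$ using private randomness and the letters of all sources up to time $k+L-1$. So $L=0$ means no cheating, $L=1$ reveals the current letters, and $L=\infty$ reveals the whole block.

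The coder first announces a codebook $\mathcal B\subseteq\mathcal Y^n$. Let $M(n,D)$ be the least size of a codebook with $\mathbb E\min_{y\in\mathcal B}d_n(x,y)\le D$ against every $(\rho,L)$-strategy. We study the excess rate

$$\Delta(\rho,L)=\limsup_{n\to\infty}\frac1n\ln M(n,D)-R_0.$$

It is nonnegative, since the switch can rest on a hardest source. At $\rho=1$, the cases $L=0$ and $L\ge1$ give the two rates in (2) [5].

## IV. Main Results

Write $t=\ln(1/\rho)$. All limits in this section are as $\rho\to0$, and $L$ may depend on $\rho$. Constants depend only on the sources, $d$ and $D$.

**Theorem 1.** *Under the standing assumptions,*

$$\Delta(\rho,\infty)=\kappa\sqrt\rho+O(\rho t).$$

**Theorem 2.** *Under the standing assumptions, $\Delta(\rho,L)=O(\rho(L+t))$. Suppose also that $\kappa>0$, and let $v$ be the largest value of $V_l+V_{l'}$ over distinct $l,l'$ in a common class.*

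*(a) If $L/t\to\infty$ and $\rho L\to0$, then $\Delta(\rho,L)\sim\rho\sqrt{2vL\ln\frac1{\rho L}}$.*

*(b) If $\rho L\to\infty$, then $\Delta(\rho,L)\sim\kappa\sqrt\rho$.*

Since $\Delta$ is nondecreasing in $L$, part (a) gives $\Delta(\rho,L)=o(\sqrt\rho)$ whenever $\rho L\to0$.

Now suppose that source 1 is the only hardest source and that $V_1>0$. Then $\kappa=0$. Write $f=f_1$. For $l\ge2$, let $\mathcal K_l$ be the set of $(\alpha,\beta)\in[0,1]\times[0,\infty)$ such that, for all distributions $q,r$ on $\mathcal X$,

$$\langle q-r,f\rangle\le\alpha\,\mathrm{KL}(q\|p_1)+\beta\big[\mathrm{KL}(q\|p_l)+\mathrm{KL}(r\|p_1)\big].\tag{5}$$

To interpret (5), imagine the switcher replacing a stretch of source 1 that has type $r$ by a stretch of source $l$ that has type $q$. The left side is its gain per letter against a coder who expects source 1. The bracket measures how rarely this opportunity arises. The remaining term measures how visible the replacement is to the coder.

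The set $\mathcal K_l$ is closed. It has no point with $\beta=0$, as one sees by taking $q=p_1$ and concentrating $r$ where $f$ is least. Lemma 5 below, with $n=1$, gives

$$\langle p_l,f\rangle-\mathrm{KL}(p_l\|p_1)\le R_{p_l}(D)+\lambda_1D<\langle p_1,f\rangle.$$

The bracket in (5) vanishes only at $(q,r)=(p_l,p_1)$. By compactness, there are therefore $\beta^*,c_0>0$ such that

$$\langle q-r,f\rangle+c_0\le\mathrm{KL}(q\|p_1)+\beta^*\big[\mathrm{KL}(q\|p_l)+\mathrm{KL}(r\|p_1)\big]\tag{6}$$

for all $l\ge2$ and all $q,r$. In particular, $(1,\beta^*)$ lies in every $\mathcal K_l$. Optimizing over $q$ and $r$ turns (5) into the single inequality

$$(\alpha+\beta)\ln\sum_x\big(e^{f(x)}p_1(x)^\alpha p_l(x)^\beta\big)^{\frac1{\alpha+\beta}}+\beta\ln\sum_xp_1(x)e^{-f(x)/\beta}\le0.\tag{7}$$

For each nonempty $J\subseteq\{2,\dots,m\}$, fix a point $(\alpha_J,\beta_J)$ minimizing $\alpha+\beta$ over $\bigcap_{l\in J}\mathcal K_l$. For $l\in J$, let $q_{J,l}$ be the distribution proportional to the terms of the first sum in (7) at that point. Define

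$$\gamma=\max_J\frac{\alpha_J+\beta_J}{|J|+1},\qquad\alpha_0=\max_{l\ge2}\frac{\langle p_l-p_1,f\rangle^+}{\mathrm{KL}(p_l\|p_1)}<1.$$

Finally, call $q$ *reproducible* if some distribution $\nu$ on $\mathcal Y$ satisfies

$$q(x)=\sum_y\nu(y)\,p_1(x)e^{f(x)-\lambda_1d(x,y)}\quad\text{for all }x.$$

Equivalently, $\varphi_\nu(\cdot,\lambda_1)=f-\ln(q/p_1)$.

**Theorem 3.** *Under the standing assumptions, let source 1 be the only hardest source, with $V_1>0$.*

*(a) There is a constant $C_0$ such that, for $C_0t\le L\le\infty$,*

$$\Delta(\rho,L)\ge(\gamma-o(1))\,\rho t.$$

*If $q_{J,l}$ is reproducible whenever $\alpha_J>0$ and $l\in J$, then $\Delta(\rho,L)\sim\gamma\rho t$ for these $L$.*

*(b) For every $L\ge0$, $\Delta(\rho,L)\ge(\alpha_0/2-o(1))\,\rho t$. If $L=o(t)$, and either $\alpha_0=0$ or every $p_l$ is reproducible, then $\Delta(\rho,L)=(\alpha_0/2+o(1))\,\rho t$.*

Taking $(q,r)=(p_l,p_1)$ in (5) and using $\beta_J>0$ shows that $\gamma>\alpha_0/2$. So, when the conditions hold, a lookahead of $o(t)$ does no better at order $\rho t$ than honest play, while a lookahead of $C_0t$ does strictly better and matches full lookahead. Even without the conditions, Theorems 1 and 3 give $\Delta(\rho,\infty)=\Theta(\rho t)$.

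For Hamming distortion, the conditions hold at all small $D$. Indeed, $f=\ln(1-D)-\ln p_1$ there, so the sets $\mathcal K_l$ and the full-support distributions $q_{J,l}$ do not depend on $D$. The kernel in the definition of reproducibility is the symmetric channel with error probability $D$. Hence $q$ is reproducible as soon as $D\le(|\mathcal X|-1)\min_xq(x)$.

## V. An Example

Consider binary sources with Hamming distortion and $0<D<1/3$. Let source 1 be Bernoulli$(1/3)$, so that $f(1)-f(0)=\ln2$.

First let source 2 be Bernoulli$(1/4)$, as in [4]. With $\alpha=0$ and $z=2^{1/\beta}$, inequality (7) reads

$$\tfrac16(z-1)+\tfrac14(z^{-1}-1)\le0,$$

which means $\beta\ge\ln2/\ln(3/2)$. Taking $(q,r)=(p_1,p_2)$ in (5) gives the same lower bound on $\beta$ for every $\alpha$. So $\alpha_{\{2\}}=0$, and also $\alpha_0=0$. Theorem 3 now gives

$$\Delta(\rho,\infty)\sim\frac{\ln2}{2\ln(3/2)}\,\rho\ln\frac1\rho,\qquad\Delta(\rho,1)=o\Big(\rho\ln\frac1\rho\Big).$$

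Next let source 2 be a second Bernoulli$(1/3)$ source. Then $V_1=V_2=\frac29\ln^22$, and Theorem 1 gives

$$\Delta(\rho,\infty)=\tfrac23(\ln2)\sqrt\rho+O(\rho t).$$

For $L=1$ and $\rho\le1/6$, there is an exact answer:

$$\Delta(\rho,1)=h_b(\tfrac13+\rho)-h_b(\tfrac13)\sim(\ln2)\,\rho.$$

Indeed, the letters $x_{s_{k-1},k}$ are IID Bernoulli$(1/3)$ and differ from the output at most $\rho n$ times, so type covering gives the upper bound. Conversely, with probability $2/9$ the current source shows 0 while the other shows 1. By moving on a random share of these occasions, the switcher produces IID Bernoulli$(\frac13+\rho')$ letters at switching rate $\rho'$, for any $\rho'<\rho$.

## VI. Proofs

Throughout, $\rho$ is small. 'With high probability' (w.h.p.) and $o(n)$ refer to $n\to\infty$ with $\rho$ and $L$ fixed, uniformly over strategies. Unless stated otherwise, other asymptotic symbols refer to $\rho\to0$. The constant $C$ may change from line to line.

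For hardest $l$, put $\xi_{l,k}=f_l(x_{l,k})-\langle p_l,f_l\rangle$, and let $b$ bound all $|\xi_{l,k}|$. For a path within one class, put $G(s)=\sum_k\xi_{s_k,k}$. There are at most $me^{n\eta}$ admissible paths, where

$$\eta=h_b(\rho)+\rho\ln m\sim\rho t.$$

### A. Achievability for the coder

**Lemma 1 (Type covering [3], [15]).** *Given $\epsilon>0$, for all large $k$, uniformly in the type $q$ and in $D'\ge D_{\min}(q)$, the length-$k$ strings of type $q$ can be covered within distortion $D'$ by at most $e^{k(R_q(D')+\epsilon)}$ words.*

For a path $s$, let $w_l$ be the fraction of times with $s_k=l$. Let $\hat q_l$ be the joint type of $(x_{1,k},\dots,x_{m,k})$ over those times. Put $P=p_1\times\dots\times p_m$ and $\delta_l=\|\hat q_l-P\|_1$.

For fixed $s$, a given list of joint types has probability at most $\exp(-n\sum_lw_l\mathrm{KL}(\hat q_l\|P))$. A union bound and Pinsker's inequality show that, w.h.p.,

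$$\sum_lw_l\delta_l^2\le4\eta\quad\text{for every admissible }s.\tag{8}$$

The coder will use *descriptions* $\omega$, with weights $\pi(\omega)$ that sum to at most 1. A description assigns to each time $k$ a reproduction distribution $\nu(\omega,k)$ from a fixed finite family. Define

$$\operatorname{cost}(x,\omega)=-\ln\pi(\omega)+\sup_{\lambda\ge0}\Big[\sum_k\varphi_{\nu(\omega,k)}(x_k,\lambda)-n\lambda D\Big].\tag{9}$$

**Lemma 2.** *If w.h.p. the output has a description of cost at most $nR+o(n)$, then $R_0+\Delta(\rho,L)\le R$.*

*Proof.* Fix $\omega$ and group the times by their assigned distribution. Let group $i$ contain a fraction $u_i$ of the times, and fix the type $q_i$ of $x$ on each group. By convex duality,

$$\min_{\sum u_iD_i\le D}\sum_iu_iR_{q_i}(D_i)=\sup_{\lambda\ge0}\Big[\sum_iu_i\min_{D'}\big(R_{q_i}(D')+\lambda D'\big)-\lambda D\Big].$$

By (3), $n$ times the right side is at most the supremum in (9). If the cost is at most $nR+o(n)$, a product of codebooks from Lemma 1 therefore covers all these $x$ within distortion $D$ using at most $\pi(\omega)e^{nR+o(n)}$ words. Groups too short for Lemma 1 cost only a constant factor. Taking the union over $\omega$ and the polynomially many lists of types gives $e^{nR+o(n)}$ words. The expected distortion is at most $D+\epsilon_n$, with $\epsilon_n\to0$.

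To remove $\epsilon_n$, split the block into $j$ nearly equal parts, and allow any one part of a codeword to be replaced by an arbitrary string. This adds $j^{-1}\ln|\mathcal Y|$ to the limiting rate. It shrinks the excess of the distortion over $\frac1n\sum_k\min_yd(x_k,y)$ by a factor $1-1/j$. By (8), this last average is w.h.p. at most $\max_lD_{\min}(p_l)+2d^*\sqrt\eta<D$. So the expected distortion is below $D$ for large $n$. Now let $j\to\infty$. ∎

For a class $A$, let $s^A$ be the path obtained by replacing each $s_k\notin A$ with the smallest element of $A$. This increases neither the number of switches nor the lookahead.

**Lemma 3.** *There are a constant $a>0$ and distributions $\nu_l$ for the sources that are not hardest with the following property. Use the admissible paths as equally weighted descriptions, with $\nu(s,k)=\nu_{s_k}$. On the event (8), the output $x$ along any admissible path $s$ satisfies*

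$$\operatorname{cost}(x,s)\le nR_0+\max_A\big[G(s^A)-a\,\#\{k:s_k\notin A\}\big]+C\eta n+\ln m.$$

*Proof.* Put $g_l(\lambda)=R_0+\lambda D-\langle p_l,\varphi_{\nu_l}(\cdot,\lambda)\rangle$.

If $l$ is hardest, then $g_l$ is convex and $g_l(\lambda_l)=g_l'(\lambda_l)=0$. The second derivative $g_l''(\lambda_l)$ is the mean conditional variance of $d$ given $x$ under the optimal test channel. If it vanished, that channel would not depend on $x$, contradicting $R_0>0$. Hence, for some $a_1>0$,

$$g_l(\lambda)\ge a_1\min\{(\lambda-\lambda_l)^2,\ |\lambda-\lambda_l|\}.\tag{10}$$

If $l$ is not hardest, choose $D'<D$ with $R_{p_l}(D')<R_0$, and let $\nu_l$ be optimal at $D'$. After decreasing $a_1$, (3) gives $g_l(\lambda)\ge a_1(1+\lambda)$.

Let $q_l$ be the $l$th marginal of $\hat q_l$. The bracket in (9), divided by $n$, equals

$$R_0+\sum_lw_l\big[\langle q_l-p_l,\varphi_{\nu_l}(\cdot,\lambda)\rangle-g_l(\lambda)\big].\tag{11}$$

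For $\lambda$ above a suitable constant $\Lambda$, this is at most $R_0+2d^*\lambda\sqrt\eta-a_1\lambda/2\le R_0-b-1$. That suffices for any $a\le1$.

For $\lambda\le\Lambda$, let $A$ be a class whose slope is nearest to $\lambda$. If $l\in A$, then by (10) the $l$th bracket in (11) is at most

$$\langle q_l-p_l,f_l\rangle+d^*\delta_l|\lambda-\lambda_l|-g_l(\lambda)\le\langle q_l-p_l,f_l\rangle+C\delta_l^2.$$

The first term on the right is the average contribution of these times to $G(s^A)$.

If $l\notin A$, then $g_l(\lambda)\ge2a$ for a constant $a\in(0,1]$. The $l$th bracket is at most $C\delta_l-2a$, while the average contribution of these times to $G(s^A)$ is at least $-C\delta_l$. The difference is at most $2C\delta_l-2a\le C^2\delta_l^2/a-a$.

Sum over $l$, apply (8), and add $-\ln\pi(s)\le n\eta+\ln m$. ∎

Next we estimate $G$. For a class $A$ and $c\ge0$, put $Y_n(c)=\max_{s\in A^n}[G(s)-cN(s)]$.

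**Lemma 4.** *The limit $\theta_A$ is finite, and equals $(V_l+V_{l'})/4$ if $A=\{l,l'\}$. The limit $\Psi(c)=\lim_n\mathbb EY_n(c)/n$ exists, and*

$$n\Psi(c)\le\mathbb EY_n(c)\le n\Psi(c)+c,\qquad\operatorname{Var}Y_n(c)\le Cn,\tag{12}$$

$$\Psi(c)=\theta_A/c+O(c^{-2}\ln c)\quad\text{as }c\to\infty.\tag{13}$$

*The same statements hold with $-\xi$ in place of $\xi$.*

*Proof.* Cutting a path creates no switch, and joining two paths creates at most one. So $\mathbb EY_n(c)$ is subadditive and $\mathbb EY_n(c)-c$ is superadditive, which gives the first part of (12). Changing the letters at one time changes $Y_n(c)$ by at most $2b$, so the Efron–Stein inequality gives the second part.

For the Brownian problem, consider the successive times at which some coordinate has moved by $1/4$ since the previous such time. Their number $K$ in $[0,1]$ is a renewal count, so it has all moments. Holding the motions constant between these times changes the reward of a path with $N$ switches by at most $(N+1)/2$. Hence, for $l\in A$,

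$$B_l(1)\le Y_1^B(1)\le K/4+1/2,$$

and $Y_1^B(1)$ is square integrable. Cutting and joining, together with Brownian scaling, now show that $\theta_A$ exists and that

$$0\le\mathbb EY_T^B(c)-T\theta_A/c\le c,\qquad\|Y_n^B(c)\|_2\le Cn\quad(c\ge1).\tag{14}$$

For a standard Brownian motion $B$ on $[0,T]$, Dunlap [10, Prop. 15] shows that the supremum over partitions of $\sum_i|B(u_{i+1})-B(u_i)|-c'N$ has mean asymptotic to $T/c'$. If $A=\{l,l'\}$, then $Y_T^B(1)$ is $\frac12(B_l+B_{l'})(T)$ plus half of this functional of $B_l-B_{l'}$, with $c'=2$. Scaling gives $\theta_A=(V_l+V_{l'})/4$.

For (13), take $n=\lceil c^3\rceil$. The Komlós–Major–Tusnády theorem [16] couples the partial sums of bounded, centered IID variables with a Brownian motion of the same variance. The maximal error over $n$ steps exceeds $C\ln n+u$ with probability at most $Ce^{-u/C}$. Including the Brownian oscillation over unit intervals, we obtain, outside an event of probability $O(n^{-2})$,

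$$\Big|\sum_{k\le u}\xi_{l,k}-B_l(u)\Big|\le e_n:=C\ln n\quad\text{for all }u\in[0,n],\ l\in A.$$

Rounding switch times down to integers then gives

$$Y_n^B(c+2e_n)-2e_n\le Y_n(c)\le Y_n^B(c-2e_n)+2e_n.$$

By (14) and $|Y_n(c)|\le bn$, the exceptional event contributes $O(1)$ to the expectations. Divide by $n$ and use (12) and (14). ∎

**Upper bound in Theorem 1.** If $\theta_A=0$, then $A$ is a singleton or all its $\xi$'s vanish, so $G(s^A)=o(n)$ w.h.p. Otherwise take $c=\sqrt{\theta_A/\rho}$. By Lemma 4, w.h.p.,

$$G(s^A)\le Y_n(c)+c\rho n\le n\big(2\sqrt{\theta_A\rho}+O(\rho t)\big).$$

Lemmas 2 and 3 finish the proof. ∎

**Upper bounds in Theorem 2.** Part (b) follows from Theorem 1. For the other bounds, Lemmas 2 and 3 reduce the task to bounding $G(s)$ for a $(\rho,L)$-strategy within one class $A$, with $L$ finite. Put

$$H(s)=\sum_{k=L+1}^n\big(\xi_{s_k,k}-\xi_{s_{k-L},k}\big).$$

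The position $s_{k-L}$ is chosen without seeing time $k$. So the subtracted terms are bounded martingale differences, and $G(s)=H(s)+o(n)$ w.h.p. At most $LN(s)$ terms of $H(s)$ are nonzero. This proves $\Delta=O(\rho(L+t))$.

For (a), put $\tau=\ln\frac1{\rho L}$ and $c=\sqrt{2vL\tau}$. The hypotheses give $\sqrt L\ll c\ll L$. They also give $c\gg t$, because $\tau\ge t/2$ unless $L>\rho^{-1/2}$. The error $C\eta$ in Lemma 3 is therefore $o(\rho c)$.

Fix $\epsilon>0$ and then a small $\delta>0$. Divide time into cells of length $h=\lfloor\delta L\rfloor$. Let $\bar s$ be constant on each cell and agree with $s$ at the start of the cell. Then $N(\bar s)\le\rho n$, so $\bar s$ has at most $\exp(n\rho\tau(1+o(1)))$ possible values.

For each fixed value, $H(\bar s)$ is a sum of at most $\rho nL$ independent centered terms. Each is bounded by $2b$ and has variance at most $v$. Since $c\ll L$, Bernstein's inequality gives

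$$\mathbb P\big(H(\bar s)>(1+\epsilon)c\rho n\big)\le\exp\big(-n\rho\tau(1+\epsilon)^2(1-o(1))\big).$$

So w.h.p. $H(\bar s)\le(1+\epsilon)c\rho n$ for all $\bar s$ simultaneously.

It remains to bound the rounding error. For one cell, with its times numbered $1,\dots,h$, define

$$U=\max_{u\in A^h}\Big[\sum_{k=1}^h(\xi_{u_k,k}-\xi_{u_1,k})-2\epsilon cN(u)\Big]\ge0.$$

Define $U'$ in the same way from the variables $-\xi_{l,k+L}$. Then

$$H(s)-H(\bar s)\le4\epsilon c\rho n+\sum_{\text{cells}}(U+U')+O(L).$$

We have $U=0$ unless, for some $l$, the sum of $\xi_{l,k}$ over some subinterval of the cell exceeds $\epsilon c$ in absolute value. By Hoeffding's maximal inequality, for $\delta$ small enough,

$$\mathbb P(U>0)\le2m\,e^{-\epsilon^2c^2/(8b^2h)}\le2m(\rho L)^2.$$

Since $2\epsilon c\ge\sqrt h$, we also have $U\le Y_h(\sqrt h)+\max_l|\sum_k\xi_{l,k}|$. Lemma 4 then gives $\|U\|_2\le C\sqrt h$. By Cauchy–Schwarz,

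$$\mathbb EU/h\le C\rho L/\sqrt h=o(\rho c),$$

and the same holds for $U'$. By the law of large numbers, $G(s)\le(1+5\epsilon+o(1))c\rho n$ w.h.p. Since $\epsilon$ is arbitrary, the upper bound follows. ∎

**Upper bounds in Theorem 3.** The coder uses two families of descriptions, halving the weights in each. The first family is that of Lemma 3. The only class is $\{1\}$, so for a large constant $C_1$ this family has cost at most $nR_0+o(n)$ w.h.p. whenever $\#\{k:s_k\ne1\}>C_1\eta n$. It remains to handle paths with

$$\#\{k:s_k\ne1\}\le C_1\eta n.\tag{15}$$

A description in the second family is a collection of disjoint intervals, each carrying a path in $\{2,\dots,m\}$. Its weight is its probability under the following left-to-right procedure. At each time not yet covered, start an interval with probability $\rho$. Build the interval from constant segments. Each segment has a uniformly chosen source, has a geometric length of mean $t$, and is the last with probability $1/2$.

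A description with $j$ intervals, $i$ constant segments and total length $\ell$ then has

$$\pi(\omega)\ge(1-\rho)^n\rho^j(2mt)^{-i}(1-1/t)^\ell.$$

An *excursion* of $s$ is a maximal interval on which $s_k\ne1$. If $s$ is admissible and satisfies (15), any collection $\omega$ of $j$ of its excursions therefore has

$$-\ln\pi(\omega)\le jt+Cn\rho\ln t.\tag{16}$$

*Part (a).* Let $I$ be an interval carrying a path $(s_k)_{k\in I}$ that visits exactly the set $J=J(I)$. Define

$$u_I=\sum_{k\in I}\big[f(x_{s_k,k})-f(x_{1,k})\big],\qquad r_I=\sum_{k\in I}\ln\frac{q_{J,s_k}(x_{s_k,k})}{p_1(x_{s_k,k})},\qquad Z_I=\frac{u_I-\alpha_Jr_I}{\beta_J}.$$

Inside a described interval with $\alpha_J>0$, assign to time $k$ the distribution that reproduces $q_{J,s_k}$. Assign $\nu_1$ everywhere else. For the actual path, let $\omega$ consist of the excursions with $\alpha_J>0$ and $r_I>t$.

Compare the sum in (9) with $\sum_k\varphi_{\nu_1}(x_{1,k},\lambda)$. W.h.p. the latter is at most

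$$n[R_0+\lambda D-g_1(\lambda)]+\lambda\,o(n)\quad\text{for all }\lambda.$$

At $\lambda=\lambda_1$, the two sums differ by $\sum_Iu_I-\sum_{I\in\omega}r_I$, where $\sum_I$ runs over all excursions. By (15), their difference is Lipschitz in $\lambda$ with constant $C\eta n$. By (10), taking the supremum over $\lambda$ therefore adds at most $C\eta^2n+o(n)$. With (16), we obtain

$$\operatorname{cost}(x,\omega)\le nR_0+\sum_Iu_I-\sum_{I\in\omega}(r_I-t)+Cn\rho\ln t.$$

Since $0\le\alpha_J\le1$, each excursion contributes at most $u_I-\alpha_J(r_I-t)=\alpha_Jt+\beta_JZ_I$.

Now take a fixed interval and path. A time at which the path is at $l$ contributes the following factor to $\mathbb Ee^{Z_I}$, where $(\alpha,\beta)=(\alpha_J,\beta_J)$:

$$\Big(\sum_x\big(e^{f(x)}p_1(x)^\alpha p_l(x)^\beta\big)^{\frac1{\alpha+\beta}}\Big)^{\frac{\alpha+\beta}\beta}\sum_xp_1(x)e^{-f(x)/\beta}.$$

This is at most 1 by (7). By Markov's inequality, w.h.p.

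$$\sum_{\omega'}\pi(\omega')\exp\Big(\sum_{I\in\omega'}Z_I\Big)\le n.$$

Keep only the term in which $\omega'$ consists of the excursions with $Z_I>t$. Then (16) gives $\sum_I(Z_I-t)^+\le Cn\rho\ln t+\ln n$. Consequently,

$$\operatorname{cost}(x,\omega)\le nR_0+t\sum_I\big(\alpha_{J(I)}+\beta_{J(I)}\big)+Cn\rho\ln t.$$

Except at the ends of the block, an excursion visiting $J$ uses at least $|J|+1$ switches. So the last sum is at most $\gamma(N(s)+2)$. Lemma 2 gives $\Delta(\rho,\infty)\le\gamma\rho t+O(\rho\ln t)$.

*Part (b).* Use the same construction with $p_l$ in place of $q_{J,l}$ and $\alpha_0$ in place of $\alpha_J$. An excursion now contributes at most $\alpha_0t+\sum_{k\in I}\zeta_{s_k,k}$, where

$$\zeta_{l,k}=f(x_{l,k})-f(x_{1,k})-\alpha_0\ln\frac{p_l(x_{l,k})}{p_1(x_{l,k})}.$$

These variables are bounded, have nonpositive means, and vanish for $l=1$. Comparing $s_k$ with $s_{k-L}$ as before gives $\sum_k\zeta_{s_k,k}\le CL\rho n+o(n)$ w.h.p. There are at most $\rho n/2+1$ excursions. Hence $\Delta(\rho,L)\le\alpha_0\rho t/2+O(\rho(L+\ln t))$. ∎

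### B. Achievability for the switcher

The outputs of the strategies below have memory, so Shannon's converse for IID letters does not apply directly. We use the following form of the dual lower bound of [12].

**Lemma 5.** *Let $A$ be a class with slope $\lambda$. Fix $s\in A^n$ and put $p_s=\prod_kp_{s_k}$. For any random pair $(x,y)\in\mathcal X^n\times\mathcal Y^n$ in which $x$ has law $Q$,*

$$I(x;y)+n\lambda\,\mathbb Ed_n(x,y)\ge\mathbb E\sum_kf_{s_k}(x_k)-\mathrm{KL}(Q\|p_s).\tag{17}$$

*If a codebook $\mathcal B$ achieves distortion $D$ against a $(\rho,L)$-strategy that stays in $A$, then*

$$\ln|\mathcal B|\ge nR_0+\mathbb EG(s)-n\eta-\ln m.\tag{18}$$

*Proof.* By (4), the measure $\mu_y(x)=\prod_kp_{s_k}(x_k)e^{f_{s_k}(x_k)-\lambda d(x_k,y_k)}$ has mass at most 1. So $\mathbb E\ln[\mathbb P(x|y)/\mu_y(x)]\ge0$, which is (17).

For (18), let $y$ be the nearest codeword and apply (17) conditionally on the path. The mutual information is at most $\ln|\mathcal B|$. Since $\mathbb P(x|s)\le p_s(x)/\mathbb P(s)$, the average of the relative entropy term is at most the entropy of $s$, which is at most $n\eta+\ln m$. Average over $s$ and use (4). ∎

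Each strategy below works on successive sub-blocks, and by the law of large numbers it respects the budget w.h.p. To make it admissible, freeze the switch if the budget runs out. This changes $\mathbb EG$ and the expected total distortion by $o(n)$. An incomplete last sub-block is likewise negligible.

**Lower bounds in Theorems 1 and 2(b).** We may assume $\kappa>0$. Choose $A$ with $2\sqrt{\theta_A}=\kappa$, choose a sub-block length $\ell>2/\rho$, and put $\sigma=\rho-2/\ell$.

Consider randomized rules that see the whole sub-block and choose a path in $A^\ell$. Maximizing $\mathbb EG$ subject to $\mathbb EN\le\sigma\ell$ is a finite linear program. By duality and (12), its value is

$$\min_{c\ge0}\big[\mathbb EY_\ell(c)+c\sigma\ell\big]\ge\ell\inf_{c\ge0}\big[\Psi(c)+c\sigma\big].$$

Let $c_1=\frac14\sqrt{\theta_A/\sigma}$. For $c\ge c_1$, (13) gives $\Psi(c)+c\sigma\ge\kappa\sqrt\sigma-O(\sigma\ln\frac1\sigma)$. For $c\le c_1$, the same bound follows from $\Psi(c)\ge\Psi(c_1)$.

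Repeat the optimal rule independently on each sub-block. This needs lookahead $\ell$, and the mean number of switches per sub-block is at most $\sigma\ell+1<\rho\ell$. By (18),

$$\Delta(\rho,\ell)\ge\kappa\sqrt{\rho-2/\ell}-O(\rho t).$$

Take $\ell=\lceil\rho^{-2}\rceil$ for Theorem 1, and $\ell=\min\{L,\lceil\rho^{-2}\rceil\}$ for Theorem 2(b). ∎

**Lower bound in Theorem 2(a).** Use two sources attaining $v$, and sub-blocks of length $L$. Keep $\tau$ and $c$ as in the upper bound, and fix $\epsilon\in(0,1)$. At the start of a sub-block, the switcher computes $Z$, the sum of $\xi$ over the sub-block for the other source minus the sum for the current source.

The variable $Z$ is a sum of $L$ bounded, centered IID terms of variance $v$. The moderate deviation theorem [17, Thm. 3.7.1] says that $\ln\mathbb P(Z\ge u)\sim-u^2/(2vL)$ for $\sqrt L\ll u\ll L$. So, whichever source is current,

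$$\mathbb P\big(Z\ge(1-\epsilon)c\big)=e^{-(1-\epsilon)^2\tau(1+o(1))}\ge\rho L.$$

The switcher moves only on this event, and randomizes so that the probability of moving is exactly $(1-\epsilon)\rho L$. The current source's sum has mean zero, so each sub-block adds at least $(1-\epsilon)^2c\rho L$ to $\mathbb EG$. Now apply (18) and recall that $\eta=o(\rho c)$. ∎

**Lower bounds in Theorem 3.** Here the loss $n\eta$ in (18) is too large, so we use (17) with $s\equiv1$. Suppose that, before freezing, the output consists of IID sub-blocks of length $\ell$ with law $Q$. Then (17) and (4) give

$$\ell\,\Delta(\rho,L)\ge\mathbb E_Q\sum_{k=1}^\ell f(x_k)-\ell\langle p_1,f\rangle-\mathrm{KL}(Q\|p_1^\ell).\tag{19}$$

*Part (a).* Fix a set $J$ attaining $\gamma$. For numbers $a_l\ge0$ and distributions $q_l,r_l$, $l\in J$, define the gain, rarity and visibility

$$\Gamma=\sum_la_l\langle q_l-r_l,f\rangle,\qquad\Xi=\sum_la_l\big[\mathrm{KL}(q_l\|p_l)+\mathrm{KL}(r_l\|p_1)\big],\qquad\Omega=\sum_la_l\mathrm{KL}(q_l\|p_1).$$

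Consider maximizing $\Gamma-z$ subject to $z\ge0$, $\Omega\le1+z$ and $\Xi\le1$. This is a convex program in the variables $(a_lq_l,a_lr_l,z)$. The origin satisfies the last two constraints strictly, so there is no duality gap.

Give those two constraints the multipliers $\alpha$ and $\beta$. By homogeneity, the dual function equals $\alpha+\beta$ on $\bigcap_{l\in J}\mathcal K_l$ and is $+\infty$ elsewhere. So the value of the program is $\alpha_J+\beta_J$. For any small $\delta>0$, slightly shrinking a nearly optimal point gives

$$\Xi<1,\qquad\Gamma-(\Omega-1)^+\ge\alpha_J+\beta_J-\delta>0.\tag{20}$$

By (6), $c_0\sum_la_l\le\Omega+\beta^*\Xi-\Gamma\le1+\beta^*$. Put $C_0=(1+\beta^*)/c_0$.

Let a sub-block consist of one segment of length $\lfloor a_lt\rfloor$ for each $l$ with $a_l>0$. Its total length $\ell$ is at most $C_0t$. Round $q_l$ and $r_l$ to types of the corresponding lengths. Let $T_q$ and $T_r$ be the products of the resulting type classes, and let $U_q$ and $U_r$ be the uniform distributions on them.

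An *opportunity* occurs when source 1's sub-block lies in $T_r$, and the string formed by reading source $l$ on segment $l$ lies in $T_q$. Its probability is $e^{-t(\Xi+o(1))}$. For small $\rho$, this exceeds

$$\epsilon:=\frac{(1-\delta)\rho\ell}{|J|+1}=e^{-t(1+o(1))}.$$

The switcher rests on source 1 and takes a random share of the opportunities, so that it takes one with probability exactly $\epsilon$ per sub-block. Each one taken uses at most $|J|+1$ switches. The law of an output sub-block is

$$Q=p_1^\ell-\epsilon U_r+\epsilon U_q.$$

The first two terms on the right of (19) contribute $\epsilon t(\Gamma+o(1))$. To bound the third, let $P_T=p_1^\ell(T_q)=e^{-t(\Omega+o(1))}$. The ratio $Q/p_1^\ell$ is at most 1 off $T_q$, and at most $1+\epsilon/P_T$ on $T_q$. Hence

$$\mathrm{KL}(Q\|p_1^\ell)\le(P_T+\epsilon)\ln\Big(1+\frac\epsilon{P_T}\Big)\le\epsilon+\epsilon\ln\Big(1+\frac\epsilon{P_T}\Big)=\epsilon t\big((\Omega-1)^++o(1)\big).$$

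By (19) and (20),

$$\liminf_{\rho\to0}\frac{\Delta(\rho,L)}{\rho t}\ge\frac{(1-\delta)(\alpha_J+\beta_J-\delta)}{|J|+1}.$$

Letting $\delta\to0$ gives $\gamma$.

*Part (b).* We may assume $\alpha_0>0$. Choose $l$ attaining $\alpha_0$, and put $\ell=\lfloor t/\mathrm{KL}(p_l\|p_1)\rfloor$ and $\epsilon=(1-\delta)\rho\ell/2$. Without looking at any letters, the switcher takes each sub-block from source $l$ with probability $\epsilon$, and from source 1 otherwise.

The first two terms on the right of (19) contribute $\epsilon(\alpha_0t+O(1))$. Let $S=\ln(p_l^\ell/p_1^\ell)$. Under $p_l^\ell$, this has mean $t+O(1)$ and variance $O(t)$, while $\ln\epsilon=-t+O(\ln t)$. Therefore

$$\mathrm{KL}(Q\|p_1^\ell)\le\mathbb E_Q\ln(1+\epsilon e^S)\le\epsilon+\epsilon\,\mathbb E_{p_l^\ell}\ln(1+\epsilon e^S)=O(\epsilon\sqrt t).$$

Apply (19) and let $\delta\to0$. ∎

## VII. Conclusion

With unlimited switching, a cheating switcher gains nothing from the future of memoryless sources. With a small budget, its gain depends strongly on how far it can see. When $\kappa>0$, it profits from ordinary fluctuations among equally hard sources, and a gain of order $\sqrt\rho$ requires a lookahead of order $1/\rho$. When one source is strictly hardest and has positive dispersion, it profits from rare fluctuations. A logarithmic lookahead then achieves the optimal order $\rho\ln\frac1\rho$.

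Several questions remain. We have no general formula at fixed $\rho$, and we have not evaluated $\theta_A$ for classes of three or more sources. The exact constants in the transition ranges $L\asymp1/\rho$ and $L\asymp\ln\frac1\rho$ are also undetermined, apart from the case covered by Theorem 3(a). Finally, when the reproducibility conditions fail, the coefficients in Theorem 3 are proved only as lower bounds. In that case the coder cannot match the statistics of a detected excursion exactly, and the switcher may gain more.
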